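\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\bigtriangleup}
\newcommand{\dm}{\,\mathrm{d}}
\newcommand{\IC}{C_n^{\mathrm{IC}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dev}{dev}

\begin{document}
\title{Risk aggregation for all margins at once: additive sets, Latin
hypercubes, and the optimality of random reordering}
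\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Iman--Conover method allows one to combine a single rank matrix with any
marginal distributions, including margins selected after the simulation. This
paper determines the worst error of the resulting sum distribution over all
margins. In every dimension $d\ge3$, and for a class of copulas containing the
Gauss, $t$, Clayton, and Gumbel families, this error is
$n^{-1/2}(\log n)^{3/4+o(1)}$. Moreover, no set of $n$ scenarios with
non-negative weights achieves a smaller order. Thus, up to powers of
$\log\log n$, random reordering is optimal among all such designs, Quasi-Monte-Carlo
included. This is false for $d=2$. The underlying set class consists of the
sublevel sets of sums of monotone functions. We show that its metric entropy has
order $1/\eps$ in every dimension, and that the exponent $3/4$ of the planar
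Leighton--Shor theorem persists without any regularity of the summands.
\end{abstract}

\section{Introduction}

Loss models in insurance and finance are often assembled from univariate samples
and a copula. The method of \citet{IC} does this by reordering each sample
according to the ranks of a simulated copula sample \citep[cf.][]{AHM}. The ranks
can be kept while the margins change. This happens in stress tests, and also
when deductibles and limits are tuned until the simulated risk is minimal. In
the latter case the margins depend on the simulation, so that convergence
theorems for fixed margins do not apply. One needs to know the largest error over
all margins, and whether a well designed set of scenarios would reduce it.

\subsection*{Varying margins: from sums to additive sets}

\citet{Mainik} proved the rate $O_{\mathrm P}(n^{-1/2})$ for fixed margins. His
results cover bounded copula densities and some bivariate copulas with unbounded
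densities. He also identified the set class that arises when the margins vary.
It consists of the sets
\[
\{u\in[0,1]^d: g_1(u_1)+\dots+g_d(u_d)\le0\}
\]
with non-decreasing $g_i$. We call them \emph{additive}, a term borrowed from
\citet{FLRS}. Mainik showed that for $d=2$ these are essentially all lower layers,
and he left the case $d>2$ open (Lemma~3.1 and Remark~3.2(e) there).

For planar lower layers, the uniform error of $n$ independent uniform points has
order $n^{-1/2}(\log n)^{3/4}$. This is the up-right matching theorem of
\citet{Shor}, \citet{LS}, and \citet{RT}. For $d\ge3$ the error over lower layers is
at least of order $n^{-1/d}$ \citep[cf.][Chapter~12]{Dudley}. Results for
function-indexed empirical copulas \citep{RWZ} and for additive models with unknown link
\citep{HM} require smoothness or bounded variation, which indicators of additive
sets do not have. Finally, if the $g_i$ are affine, then the sets are half-spaces, and
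the best designs beat random points by a power of $n$: their error has order
$n^{-1/2-1/(2d)}$ \citep{Alexander,Matousek}.

\subsection*{Challenge and contribution: matching bounds}

Let $D(Q,C)$ be the largest error, over all margins, of the sum distribution
function computed from a scenario measure $Q$ instead of the copula $C$. Let
$\IC$ be the scenario measure of the Iman--Conover method. For $d\ge3$ and all
copulas listed in the abstract, we prove that
\[
\frac{\kappa\,(\log n)^{3/4}}{\sqrt n\,(\log\log n)^{3/4}}
\le \inf_Q D(Q,C)\le \E D(\IC,C)
\le \frac{K(\log n)^{3/4}(\log\log n)^{5/2}}{\sqrt n},
\]
where the infimum runs over all non-negative measures with at most $n$ atoms
(Theorems~\ref{thm:up} and~\ref{thm:low}). Hence the dimension affects neither
the power of $n$ nor that of $\log n$, and no design can improve either of them.
We also answer Mainik's question in the negative: additive sets are far fewer than
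lower layers if $d\ge3$ (Proposition~\ref{prop:ent}).

\subsection*{Why the planar theory does not suffice}

A bound with some power of $\log n$ follows from discretization and
Vapnik--\v{C}ervonenkis theory. The exponent $3/4$ cannot be read off the
entropy. In the plane it reflects the fact that a monotone curve is nearly
straight at most scales \citep[cf.][Chapter~4]{Talagrand}. In higher dimensions,
nearly flat boundaries are not enough, because a surface has too many pieces. We
must describe all pieces at scale $h$ by about $1/h$ numbers, although the $g_i$
may be singular at every scale. This is done in Theorem~\ref{thm:nets}. The proof
uses the travelling salesman theorem of \citet{Jones} and a selection rule that
resembles the deterministic coin tossing of \citet{CV}.

The lower bound adapts the classic construction of curves from tent functions,
used for random points in the works on matching cited above. Here the points are
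arbitrary, and the randomness comes from the margins. Two of the margins can
shuffle any design so that it behaves like a random one.

\subsection*{Structure of the paper}

Section~\ref{sec:set} fixes the setting, and Section~\ref{sec:comp} treats the
complexity of additive sets. The error bounds are proved in
Section~\ref{sec:conv}. Section~\ref{sec:ex} verifies their assumptions for
standard copulas, and Section~\ref{sec:concl} concludes.

\section{Sample reordering and additive sets}\label{sec:set}

Let $d\ge2$, and let $C$ be a copula with density $c$. We identify $C$ with its
probability measure and write $\lambda$ for Lebesgue measure. Large and small
positive constants are denoted by $K$ and $\kappa$. They may change from line to
line and depend only on $d$ and $C$.

Let $U^{(1)},\dots,U^{(n)}\sim C$ be i.i.d., with empirical measure $C_n$ and
marginal ranks $R_i^{(k)}$. Let $C_n^*$ be the empirical measure of the points
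$R^{(k)}/(n+1)$. An i.i.d.\ sample from a margin $F_i$ can be written as
$F_i^{\leftarrow}(V_i^{(k)})$, where $F_i^{\leftarrow}$ is the quantile function and
$V_i^{(1)},\dots,V_i^{(n)}$ are i.i.d.\ uniform. Let $W_i^{(k)}$ be the
$R_i^{(k)}$-th smallest of the $V_i^{(l)}$. The Iman--Conover sample consists of the
vectors $(F_i^{\leftarrow}(W_i^{(k)}))_{i\le d}$, and $\IC$ denotes the empirical
measure of $W^{(1)},\dots,W^{(n)}$.

Let $\Acal_d$ be the class of all sets $A_g=\{u\in[0,1]^d:\sum_i g_i(u_i)\le0\}$ with
non-decreasing $g_i:[0,1]\to\R$, and put
\[
D(Q,C):=\sup_{A\in\Acal_d}|Q(A)-C(A)|.
\]
A set \emph{cuts} a cube if both the set and its complement meet the cube. In
the grid of $m^d$ half-open cubes, an additive set cuts at most one cube on each
line parallel to $(1,\dots,1)$. Hence
\begin{equation}\label{eq:cut}
\text{the cut cubes have total volume at most } d/m.
\end{equation}

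\begin{lemma}\label{lem:margins}
Let $Q$ be a finitely supported measure on $(0,1)^d$. Then $D(Q,C)$ is the supremum,
over all margins $F_1,\dots,F_d$ and all $t\in\R$, of the difference
$|Q-C|\{u:\sum_iF_i^{\leftarrow}(u_i)\le t\}$ between the two sum distribution
functions at $t$. Here $|Q-C|\{\cdot\}$ stands for $|Q\{\cdot\}-C\{\cdot\}|$.
\end{lemma}

\begin{proof}
Truncation of the $F_i^{\leftarrow}$ shows that this supremum is at most $D(Q,C)$.
Conversely, given $g$, let $S$ consist of the multiples of $1/m$ in $[0,1]$ and
the coordinates of the atoms of $Q$. Then $u\mapsto g_i(\min\{s\in S:s\ge u\})$ is a
quantile function. The resulting set has the same $Q$-measure as $A_g$, and
by~\eqref{eq:cut} its $C$-measure tends to $C(A_g)$ as $m\to\infty$.
\end{proof}

\section{Complexity of the problem}\label{sec:comp}

Distances between sets are measured by $\lambda(A\sd A')$. Dyadic cubes of
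\emph{level} $j$ have side $2^{-j}$. Their boundaries can be ignored, as they carry
no mass and almost surely no sample points. We say that a partition into at most
$e^x$ classes has \emph{cost} $x$. The costs of successive refinements add up.

The following is the covering bound for Vapnik--\v{C}ervonenkis classes
\citep{Haussler}, applied to half-spaces.

\begin{lemma}\label{lem:H}
Consider finitely many linear forms on $\R^p$, with non-negative weights of total
at most $w$, and let $0<\eta\le w/2$. Then $\R^p$ has a partition of cost
$Kp\log(w/\eta)$ with the following property: for any two points of one class, the forms
that have different signs at these points have total weight at most $\eta$.
\end{lemma}

\begin{lemma}\label{lem:grid}
Equip $\{1,\dots,2^j\}^d$ with the uniform distribution, and let $0<\eta\le1/2$. The
family of its subsets $\{a:\sum_ig_i(a_i)\le0\}$ with non-decreasing $g_i$ has a
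partition of cost $K2^j\log(1/\eta)$ into classes of diameter at most $\eta2^{-j}$.
\end{lemma}

\begin{proof}
For $t\le j$, divide the grid into $2^{td}$ dyadic blocks. The \emph{status} of a
block is inside, outside, or cut. It is given by the signs of $\sum g_i$ at two
corners, and these are linear forms in at most $2d2^t$ variables. We construct
nested partitions such that two members of a class at level $t$ assign different
statuses to blocks of total measure at most $\delta_t$. Three classes give
$\delta_0=0$.

Given a class at level $t-1$, fix a member $A^*$ and let $E$ be the union of its cut
blocks. By~\eqref{eq:cut}, $E$ has measure at most $2d2^{-t}$. Split the class by
Lemma~\ref{lem:H}, so that the statuses of the level $t$ blocks in $E$ differ on
measure at most $\eta_t:=\eta2^{-j-1}4^{t-j}$. Outside $E$, two members can differ only
where one of them differs from $A^*$ at level $t-1$. Thus we can take
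$\delta_t=2\delta_{t-1}+\eta_t$, which gives $\delta_j\le\eta2^{-j}$. The cost is at most
$\sum_{t\le j}K2^t\log(K8^{j-t}/\eta)\le K2^j\log(1/\eta)$.
\end{proof}

Together with~\eqref{eq:cut}, this gives families $\Mcal_j\subset\Acal_d$ of unions of
level $j$ cubes such that
\begin{equation}\label{eq:M}
\log|\Mcal_j|\le K2^j,\qquad \dist(A,\Mcal_j)\le K2^{-j}\quad\text{for all }A\in\Acal_d.
\end{equation}

\begin{proposition}\label{prop:ent}
For each $d\ge2$, the logarithm of the $\eps$-covering number of $\Acal_d$ has exact order
$1/\eps$ as $\eps\to0$.
\end{proposition}

\begin{proof}
The upper bound is~\eqref{eq:M}. Every planar staircase is additive. Take the cells
below the antidiagonal of an $m\times m$ grid, and add any subset of the $m$ antidiagonal
cells. Among these sets there are $2^{\kappa m}$ with mutual distances at least
$1/(4m)$. Their products with $[0,1]^{d-2}$ give the lower bound.
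\end{proof}

For lower layers the corresponding order is $\eps^{1-d}$
\citep[Theorem~8.3.2]{Dudley}. Hence Lemma~3.1 of \citet{Mainik} does not extend
to any $d\ge3$, not even approximately.

Chaining with~\eqref{eq:M} yields the error bound $n^{-1/2}\log n$. The next result
is the key to the correct exponent. It says that each additive set is
approximated much better than in~\eqref{eq:M} at most scales, by nets that are only
slightly larger.

\begin{theorem}\label{thm:nets}
Let $J\ge2$ and $\Lambda:=\lceil\log_2J\rceil$. There are families
$\Ncal_j\supset\Mcal_j$, $0\le j\le J$, with $\log|\Ncal_j|\le K\Lambda^32^j$ and
\[
\sum_{j=0}^J2^j\dist(A,\Ncal_j)\le K\Lambda^2\sqrt J\qquad\text{for all }A\in\Acal_d.
\]
\end{theorem}

The proof is given in Section~\ref{sec:aux}.

\section{Convergence results}\label{sec:conv}

Write $\bar u_i:=\min\{u_i,1-u_i\}$. The upper bound needs a growth condition:
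\begin{equation}\label{eq:cond}
c(u)\prod_{i=1}^d\bar u_i\le K\Big(\min_i\bar u_i\Big)^{\gamma}
\quad\text{on }(0,1)^d\text{, for some }\gamma>1/2.
\end{equation}

\begin{theorem}\label{thm:up}
Let $d\ge2$, and assume~\eqref{eq:cond}. If $Q_n$ is any of $C_n$, $C_n^*$, and $\IC$,
then for $n\ge16$
\[
\E D(Q_n,C)\le Kn^{-1/2}(\log n)^{3/4}(\log\log n)^{5/2}.
\]
\end{theorem}

\begin{theorem}\label{thm:low}
Let $d\ge3$, and assume that $c$ lies between two positive constants on some
non-degenerate box. Then for all sufficiently large $n$, every non-negative
measure $Q$ on $[0,1]^d$ supported on at most $n$ points satisfies
\[
D(Q,C)\ge\kappa n^{-1/2}\Big(\frac{\log n}{\log\log n}\Big)^{3/4}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Under the assumptions of both theorems, $\E D(\IC,C)$ and the infimum of $D(Q,C)$ over
all such $Q$ are both equal to $n^{-1/2}(\log n)^{3/4+o(1)}$.
\end{corollary}

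\begin{remark}
(a) The condition $d\ge3$ is necessary. Let $d=2$ and $n=m^2$. The rank vectors
$((a-1)m+b,\,(b-1)m+a)$, $1\le a,b\le m$, form a Latin hypercube with one point in each
cell of the $m\times m$ grid. By~\eqref{eq:cut}, its error for the independence copula is
at most $2n^{-1/2}$.

(b) The unfavourable margins in Theorem~\ref{thm:low} depend on $Q$. The theorem does
not exclude gains from Quasi-Monte-Carlo for margins fixed in advance.

(c) Suppose that the retained loss is $\sum g_i(X_i)$, and that $\hat g$ minimizes its
Iman--Conover $\alpha$-quantile over an arbitrary family of non-decreasing contracts $g$.
With $D=D(\IC,C)$, the true quantiles satisfy
$\mathrm{VaR}_{\alpha-D}(\hat g)\le\inf_g\mathrm{VaR}_{\alpha+D}(g)$ whenever
$0<\alpha\pm D<1$. Thus Theorem~\ref{thm:up} also bounds the effect of optimizing on
the simulated sample.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
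Partition $(0,1)$ into the intervals $[2^{-l-1},2^{-l})$, $l\ge1$, and their mirror images.
Let $B$ range over the products of such intervals. Write $s_B$ for the shortest side
of $B$, and put $w_B:=\lambda(B)\sup_Bc$. Then $w_B\le Ks_B^\gamma$, and at most $Kl^{d-1}$ boxes
have $s_B=2^{-l}$. Hence
\begin{equation}\label{eq:sum}
\sum_B\sqrt{w_B}<\infty,\qquad\sum_Bw_Bs_B^{-1/2}<\infty.
\end{equation}

Fix $B$, and put $N:=nw_B$ and $Z(A):=n(C_n-C)(A\cap B)$. If $N$ is below a large
constant, then $\E\sup|Z|\le2N\le K\sqrt N$. Otherwise rescale $B$ to the unit cube, which
preserves additivity, and apply Theorem~\ref{thm:nets} with
$J:=\lceil\frac12\log_2(N/\log N)\rceil$. Put $\Ncal_{-1}:=\{\emptyset\}$. Let $\Ncal_{J+1}$
consist of the inner and outer approximations of additive sets by level $J$ cubes.
Each of these is determined by the signs of $2^{Jd}$ linear forms in $d2^J$ variables.
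So the numbers $H_j:=K\Lambda^32^j$, $j\le J$, and $H_{J+1}:=KJ2^J$ bound $\log|\Ncal_j|$.

By Bernstein's inequality and a union bound, there is a random variable $Y$ with
$\E Y\le K$ such that
\[
|Z(A)-Z(A')|\le Y\Big(\sqrt{N\lambda(A\sd A')H_j}+H_j\Big)
\]
for all $0\le j\le J+1$, $A\in\Ncal_j$, and $A'\in\Ncal_{j-1}$. Given $A\in\Acal_d$, chain through
its nearest elements in $\Ncal_0,\dots,\Ncal_J$ to its inner and outer approximations.
By the Cauchy--Schwarz inequality, the links with $j\le J$ contribute at most
\[
KY\Big(\sqrt N\Lambda^{3/2}\big(J\cdot\Lambda^2\sqrt J\big)^{1/2}+\Lambda^32^J\Big)
\le KY\sqrt N\,J^{3/4}\Lambda^{5/2}.
\]
The last link contributes $KY\sqrt{NJ}$. By~\eqref{eq:cut}, passing from the two
approximations to $A$ adds at most $dN2^{-J}\le K\sqrt{NJ}$. As $N\le Kn$, summation over
$B$ and~\eqref{eq:sum} prove the result for $C_n$.

Now let $\rho_i$ be the piecewise linear increasing bijection of $[0,1]$ that maps
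$U_i^{(k)}$ to $R_i^{(k)}/(n+1)$, and let $\rho$ act componentwise. It maps $\Acal_d$ onto
itself, and $C_n^*(A)=C_n(\rho^{-1}A)$. Let $B=\prod B_i$ have sides $s_i$, and put
$\eta:=\max_i\sup_{u\in B_i}|\rho_i(u)-u|/s_i$. Each $\rho_i$ is within $1/n$ of the empirical
distribution function of its sample. Hence Doob's inequality gives
$\E\min\{1,\eta\}\le K(ns_B)^{-1/2}$.

By monotonicity, $B\cap(A\sd\rho^{-1}A)$ cannot contain both $u$ and
$u+t(s_1,\dots,s_d)$ if $t>2\eta$. So its $C$-measure is at most $Kw_B\min\{1,\eta\}$,
and~\eqref{eq:sum} yields
\begin{equation}\label{eq:drift}
\E\sup_{A\in\Acal_d}|C(\rho^{-1}A)-C(A)|\le Kn^{-1/2}.
\end{equation}
This proves the result for $C_n^*$. Finally, define $\rho_V$ in the same way from the
$V_i^{(k)}$. Then $\IC(A)=C_n^*(\rho_VA)$, and~\eqref{eq:drift} also holds for $\rho_V$.
Applying it to the sets $\rho_VA$ completes the proof.
\end{proof}

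\begin{proof}[Proof of Theorem~\ref{thm:low}]
The intersection of an additive set with an orthant $\{u\le v\}$ is additive. By
inclusion and exclusion, restricting to a half-open box increases the error by at
most the factor $2^d$. We restrict to the given box, project on three coordinates,
and rescale. This gives measures $P$ and $Q$ on $(0,1]^3$, where $P$ has a density
between positive constants and $Q$ has at most $n$ atoms. The difference $\xi:=Q-P$
satisfies $|\xi(A)|\le D:=2^dD(Q,C)$ for all $A\in\Acal_3$. We may assume that
$D\le n^{-1/2}\log n$.

\emph{Step 1: reduction to planar problems.}
Let $m:=\lceil n^{2/5}\rceil$, and divide $(0,1]$ into $3m$ equal intervals $I_a$. For
$2m<\nu\le3m$ consider the cubes $I_a\times I_{\nu-a-j}\times I_j$, $1\le a,j\le m$. Choose
$\nu$ such that they contain at most $n/m$ atoms in total. Let $y\in(0,1]$ be the rescaled
third coordinate in a cube, and let $\xi_{a,j}=Q_{a,j}-P_{a,j}$ be the image under $y$ of
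the restriction of $\xi$ to cube $(a,j)$. The mass of $P_{a,j}$ is at most $Km^{-3}$.

Take \emph{labels} $t_1,\dots,t_m\in[0,1]$ and increasing bijections $f_1,\dots,f_m$ of
$[0,1]$. Put $t_a:=0$ for $a>m$ and $f_j:=\mathrm{id}$ for $j>m$. Define
\[
g_1=a-\nu-t_a/2\ \text{ on }I_a,\qquad g_2=b\ \text{ on }I_b,\qquad
g_3=j+f_j^{-1}(y)/2\ \text{ on }I_j.
\]
These functions are non-decreasing. Up to a term that does not depend on $f$,
$\xi(A_g)$ equals
\[
\Xi(t,f):=\sum_{j=1}^m\sum_{a=1}^m\xi_{a,j}\big((0,f_j(t_a)]\big).
\]
Hence
\begin{equation}\label{eq:osc}
|\Xi(t,f)-\Xi(t,f')|\le2D\quad\text{for all }t,f,f'.
\end{equation}
From now on the labels are i.i.d.\ uniform.

\emph{Step 2: a greedy choice of $f$.}
Put $H:=4\lceil\log n\rceil$, $M:=\lfloor\log n/(100\log H)\rfloor$, $\beta:=1/(4\sqrt M)$, and
$\ell_k:=H^{-k}$. Then $\ell_k\ge n^{-1/100}$ for $k\le M$. In this proof, intervals of level
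$k$ are the $H$-adic intervals $T$ of length $\ell_k$. Let $\phi_T$ be the tent function
with slope $\beta$ on the first quarter of $T$, slope $-\beta$ on the second quarter, and
value $0$ elsewhere. Given signs $\epsilon_{j,T}$, define $f_{j,0}:=\mathrm{id}$ and
\[
f_{j,k+1}:=f_{j,k}+\sum_T\epsilon_{j,T}\phi_T,\qquad f_j:=f_{j,M}.
\]
The sum runs over the $T$ of level $k$ on which $f_{j,k}$ has slope in $[1/2,3/2]$. We call
these pairs $(j,T)$ \emph{active}. All slopes remain in $[1/4,7/4]$. The $\phi_T'$ are
orthogonal, so $\int(f_{j,k}'-1)^2\le M\beta^2/2=1/32$. Thus at least $7/8$ of the pairs at
each level are active, whatever the signs are.

For $k=0,\dots,M-1$ we first reveal the $(k+1)$-th $H$-adic digit of every label, and then
fix the signs of level $k$. Consider the expectation of $\Xi$ over the unrevealed digits
and over independent symmetric signs at the levels above $k$. Each term of $\Xi$ involves
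only one sign of level $k$. Hence this expectation equals a constant plus
$\sum\epsilon_{j,T}Z_{j,T}$, where $Z_{j,T}=\sum_{a:t_a\in T}Z_{a,j}$ and $Z_{a,j}$ is the conditional
expectation of
\[
\tfrac12\Big(\xi_{a,j}\big((0,f_j^+(t_a)]\big)-\xi_{a,j}\big((0,f_j^-(t_a)]\big)\Big).
\]
Here $f_j^\pm$ is $f_j$ with $\epsilon_{j,T}=\pm1$. We choose $\epsilon_{j,T}$ to be the sign of
$Z_{j,T}$. Compared with a random choice this gains $\sum|Z_{j,T}|$, whereas revealing digits
preserves the mean. Summing over the levels and using~\eqref{eq:osc}, we obtain
\begin{equation}\label{eq:gain}
2D\ge\sum_{k<M}\sum_{j,T}\E|Z_{j,T}|
\ge\kappa\sum_{k<M}\E\sum_{j,T}\Big(\sum_{a:t_a\in T}Z_{a,j}^2\Big)^{1/2}.
\end{equation}
For the second inequality, condition on the first $k$ digits. For fixed $(j,T)$ the
$Z_{a,j}$ are then independent, and $Z_{a,j}=0$ if $t_a$ lies in the second half of $T$.
Symmetrize with independent copies $Z'_{a,j}$, apply Khintchine's inequality, and keep only
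the terms with $Z'_{a,j}=0$. Each term is kept with probability at least $1/2$. The bound
$\E\sqrt Y\ge\E Y/\sqrt{\max Y}$, applied given the $Z_{a,j}$, proves the claim.

\emph{Step 3: the gain at one level.}
Fix $k$, and put $\psi_T:=(\phi_T-3\ell_{k+1})_+$. Since $\beta H\to\infty$, we have
$\int\psi_T\ge\kappa\beta\ell_k^2$. For an active pair $(j,T)$ and $t_a\in T$, put
\[
G_{a,j}:=\big(f_{j,k}(t_a)-\psi_T(t_a),\ f_{j,k}(t_a)+\psi_T(t_a)\big].
\]
Call $(a,j)$ \emph{occupied} if $Q_{a,j}(G_{a,j})>0$. The unrevealed digits and the later
tents change $f_j^\pm(t_a)$ by at most $3\ell_{k+1}$ in total. Hence an occupied pair always
has $G_{a,j}\subset(f_j^-(t_a),f_j^+(t_a)]$, and so
\begin{equation}\label{eq:occ}
2Z_{a,j}\ge Q_{a,j}(G_{a,j})-Km^{-3}.
\end{equation}
Let $Q^{j,T}$ and $P^{j,T}$ be the sums of $Q_{a,j}(G_{a,j})$ and $P_{a,j}(G_{a,j})$ over
$t_a\in T$. Let $\Theta:=m/\ell_k$ be the number of pairs $(j,T)$. We use three facts.

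First, with probability at least $3/4$ the empirical distribution function of the
labels is within $2m^{-1/2}=o(\ell_k)$ of the uniform one. In this case
$P^{j,T}\ge p:=\kappa\beta\ell_k^2/m^2$ for all active pairs.

Second, apply~\eqref{eq:osc} to $f_{j,k}\pm\sum_T\operatorname{sgn}(Q^{j,T}-P^{j,T})\psi_T$.
This gives $\sum|Q^{j,T}-P^{j,T}|\le2D=o(p\Theta)$, because $p\Theta\ge n^{-0.42}$.

Third, let $n_j$ be the number of atoms in the cubes with index $j$. There are at most
$2^{H^k}$ possible functions $f_{j,k}$. For each of them, count the $a$ such that $Q_{a,j}$ has
an atom within $\beta\ell_k$ of $f_{j,k}(t_a)$. This is a sum of independent indicators with
mean at most $8\beta\ell_kn_j$. By the exponential moment bound, the largest count has mean at
most $K(\beta\ell_kn_j+H^k)$. Thus the expected number of occupied pairs is at most
$K(\beta\ell_kn/m+mH^k)\le Knp\Theta$. We apply Markov's inequality to this number.

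Consequently, with probability at least $1/2$, at least $\Theta/2$ active pairs $(j,T)$ have
$Q^{j,T}\ge p/2$ and at most $Knp$ occupied indices $a$. Since $n/m^3\to0$, it follows
from~\eqref{eq:occ} that the $Z_{a,j}$ with these indices sum to at least $p/8$. By the
Cauchy--Schwarz inequality, $(\sum_aZ_{a,j}^2)^{1/2}\ge\kappa\sqrt{p/n}$. So each level
contributes at least $\kappa\Theta\sqrt{p/n}\ge\kappa\sqrt{\beta/n}$ to~\eqref{eq:gain}, and
$D\ge\kappa M^{3/4}n^{-1/2}$.
\end{proof}

\subsection{Proofs of auxiliary results}\label{sec:aux}

It remains to prove Theorem~\ref{thm:nets}. We need three lemmas.

A \emph{monotone arc} is a planar arc along which both coordinates are monotone. Its
deviation $\dev(\gamma)$ is the largest distance of its points from the line through its
endpoints. For a dyadic square $S$, let $3S$ be its concentric triple, and let $w(S)$ be the width of the
narrowest strip containing $\gamma\cap3S$. The theorem of \citet{Jones} states that every
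rectifiable planar arc satisfies
\begin{equation}\label{eq:jones}
\sum_Sw(S)^2/\operatorname{side}(S)\le K\operatorname{length}(\gamma).
\end{equation}
If $\gamma$ is monotone, then every subarc contained in $3S$ has deviation at most $w(S)$.
Indeed, its chord is the longest side of the triangle formed with any point of the subarc.

For a monotone arc $\gamma\subset[-1,2]^2$, let $\omega_j(\gamma)$ be the sum of $w(S)$ over the
squares of level $j$. It has at most $K2^j$ non-zero terms. Thus~\eqref{eq:jones} gives
$\sum_j\omega_j^2\le K$, and
\begin{equation}\label{eq:omega}
\sum_{j\le J}\omega_j(\gamma)\le K\sqrt J.
\end{equation}
If subarcs of $\gamma$ lie in distinct squares of an axis-parallel grid with mesh $2^{-j}$,
then their deviations sum to at most $\omega_j(\gamma)$.

For a continuous monotone $\sigma:[0,1]\to[0,1]$ and an interval $I\subset[0,1]$, let
$\Delta_I$ be the absolute increment of $\sigma$ on $I$. Let $e_I$ be the largest vertical
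distance between the graph over $I$ and its chord. Put $r_I:=\Delta_I/|I|$ and
$\beta_I:=e_I/\Delta_I$, with $0/0=0$. Write $I(u,s):=[u-s,u+s]$.

\begin{lemma}\label{lem:slope}
Let $r>0$, and let $s$ range over a finite set of powers of $2$. With $I=I(u,s)$, and
integrating over all $u$ such that $I\subset[0,1]$, we have
\[
\int1\{r_I\ge r\}\dm u\le\frac2{1+r},\qquad
\sum_s\int\beta_I^2\,1\{r\le r_I<2r\}\dm u\le\frac K{1+r}.
\]
\end{lemma}

\begin{proof}
The first bound follows from $\int r_I\dm u\le1$. Let $O$ be the union of the interiors of
the intervals with $r\le r_I<2r$. Every compact subset of $O$ is covered by finitely many of
them with overlap at most $2$. Hence $|O|\le\min\{1,2/r\}$, and the variation of $\sigma$ on $O$ is at most
$4r|O|$. So the graph of $\sigma/r$ over $O$ has length at most $K/(1+r)$.

The part of this graph over $I$ lies in $3S$, where $S$ is the dyadic square of side $4s$
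containing $(u,\sigma(u)/r)$. Its chord has absolute slope at most $2$, so
$\beta_I\le Kw(S)/s$. Each $S$ occurs for a set of $u$ of measure at most $4s$. Now
apply~\eqref{eq:jones} over the closure of each component of $O$.
\end{proof}

Let $h=2^{-j}$, $\theta\in(0,h)^d$, and $\Gamma_i:=(\theta_i+h\Z)\cap[0,1]$. For
$S\subset\{1,\dots,d\}$, let $\lambda_S$ be the product measure whose $i$-th factor is uniform on
$\Gamma_i$ if $i\in S$, and on $[0,1]$ otherwise. We write $\E_\theta$ for the average over
$\theta$. The next lemma shows that it suffices to compare sets on grid lines.

\begin{lemma}\label{lem:lines}
There are $\Omega_j(A,\theta)\ge0$ with $\sum_{j\le J}\E_\theta\Omega_j(A,\theta)\le K\sqrt J$ such
that all $A,A'\in\Acal_d$ satisfy
\[
\lambda(A\sd A')\le K\sum_{|S|=d-1}\lambda_S(A\sd A')
+h\big(\Omega_j(A,\theta)+\Omega_j(A',\theta)\big).
\]
\end{lemma}

\begin{proof}
First let $d=2$. Add $(-\infty,1]^2\setminus[0,1]^2$ to both sets. This does not change
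$A\sd A'$, and the boundaries within $[-1,2]^2$ become monotone arcs $\gamma$ and $\gamma'$.

Let $R$ be a grid square meeting $[0,1]^2$. The arc $\gamma\cap R$ lies in a strip of width
$2\dev(\gamma\cap R)$ parallel to its chord. The part of $R$ below this strip is in $A$, and the part above it
is outside $A$. The same holds for $A'$. Hence, up to area
$Kh(\dev(\gamma\cap R)+\dev(\gamma'\cap R))$, the set $R\cap(A\setminus A')$ coincides with a
subset $R\cap W$, where $W$ is an intersection of at most two half-planes or is empty. Such a $W$ is a union of
parallel rays. Therefore $\lambda(R\cap W)\le\sqrt2h\operatorname{length}(\partial R\cap W)$.
Exchanging $A$ and $A'$ and summing over $R$ gives the result with
$\Omega_j=K\omega_j(\gamma)$.

For general $d$ and $i,k\notin S$, apply this to the sections in the coordinates $i,k$. It
bounds $\lambda_S(A\sd A')$ by $K(\lambda_{S\cup\{i\}}+\lambda_{S\cup\{k\}})(A\sd A')$, plus $Kh$
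times the $\lambda_S$-averages of $\omega_j$ over the sections of $A$ and $A'$. Iterate from
$S=\emptyset$. Averaging over $\theta$ turns each $\lambda_S$ into $\lambda$, and~\eqref{eq:omega}
completes the proof.
\end{proof}

Two disjoint finite sets of reals \emph{alternate} if the elements of their union, in
increasing order, belong to them in turn. The last lemma lets two such sets select nearly
the same interval, although neither set knows the other one or their relative shift.

\begin{lemma}\label{lem:win}
Let $\Xcal\subset\R$ be finite. To each $22$-element set $X\subset\Xcal$ one can assign a list
of at most $K\log\log|\Xcal|$ intervals in the convex hull of $X$, called \emph{windows}, with
the following property. If $X$ and $X^*-z$ alternate for some $z\in\R$, then $X$ and $X^*$ have windows
$[m-\tau,m+\tau]$ and $[m^*-\tau,m^*+\tau]$ with $|m^*-z-m|\le\tau/2$.
\end{lemma}

\begin{proof}
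Call $(k,p)$ \emph{good for $N$} if the $k$-subsets of any set of at most $N$ reals can be
assigned lists of at most $p$ reals, such that the lists of two alternating subsets share a
point in the convex hull of their union. This property is invariant under increasing
bijections of $\R$. Clearly $(1,N)$ is good for $N$.

Suppose that $(k,p)$ is good for $N$, and that $\lfloor\log_2|x-x'|\rfloor$ takes at most $N$
values for distinct $x,x'\in\Xcal$. Put $k':=2k+2$. For a $k'$-subset $X$, let $L(X)$ be the set
of these values for consecutive points of $X$. The \emph{scales} of $X$ are the numbers $2^l$ and
$2^{l-1}$ for $l\in L(X)$, together with $2^l$ for all $l$ in the lists of the $k$-subsets of
$L(X)$. There are at most $K_kp$ scales, where $K_k$ depends only on $k$.

Let $X$ and $X^*-z$ alternate, with union $x_1<\dots<x_{2k'}$. Put $d_i:=x_{i+2}-x_i$ and
$l_i:=\lfloor\log_2d_i\rfloor$ for $2\le i\le2k'-3$. We claim that $X$ and $X^*$ have a common
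scale $\rho$ with $2^{\min l_i}\le\rho\le2^{\max l_i}$. This is clear if $|l_i-l_{i+1}|\le1$ for
some $i$. Otherwise the inequality $d_i\le d_{i-1}+d_{i+1}$ shows that $(l_i)$ has no interior
local maximum. Then it contains $2k$ consecutive terms that are strictly monotone. They form
alternating $k$-subsets of $L(X)$ and $L(X^*)$, and the claim follows.

Now $\rho\le x_{2k'-1}-x_2$, and $x_{i+1}-x_i\le2\rho$ for some $2\le i\le2k'-3$. So there is a
closed interval $I$ of length $\rho$ that lies in the convex hulls of both $X$ and $X^*-z$, and
within distance $3\rho$ of a point of each set.

First take $\Xcal=\{1,\dots,2^N\}$ and $z=0$. For each scale $\rho$ of $X$, list the multiples of
$\rho$ within $3\rho$ of a point of $X$. As $I$ contains a multiple of $\rho$, the pair
$(2k+2,K_kp)$ is good for $2^N$, after enlarging $K_k$. Applying this twice shows that $(10,KN)$ is
good for $2^{2^N}$.

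Finally, take the given $\Xcal$, the least $N$ with $2^{2^N}\ge|\Xcal|^2$, and $k=10$. For each
scale $\rho$ of $X$, put $\tau:=\rho/4$. List the intervals of half-length $\tau$ with centres in
$(\tau/2)\Z$ that lie in the convex hull of $X$ and within $3\rho$ of a point of $X$. The centres
nearest to the midpoints of $I$ and $I+z$ give the required windows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nets}]
We may assume that $J$ is large. Put $q:=2^\Lambda\ge J$ and $L:=512$. For $j<5\Lambda$ take
$\Ncal_j:=\Mcal_j$, which contributes $K\Lambda$ to the sum. From now on $5\Lambda\le j\le J$ and
$h=2^{-j}$. By approximating the members of $\Mcal_{2J}$, we obtain a family $\Fcal$ of sets $A_g$
with continuous, strictly increasing $g_i$, such that $\log|\Fcal|\le K4^J$ and $\Fcal$ is
$K4^{-J}$-dense in $\Acal_d$. It suffices to treat $A\in\Fcal$.

Call non-negative quantities $\alpha_j(A,\theta)$ \emph{small} if
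$\sum_j\E_\theta\alpha_j(A,\theta)\le K\Lambda^2\sqrt J$ for all $A\in\Fcal$. The constant $1/q$ is
small. For each $j$ and $\theta$ we will construct a partition of $\Fcal$ of cost $K\Lambda^3/h$
such that members of one class satisfy
\begin{equation}\label{eq:goal}
\lambda(A\sd A')\le h\big(\alpha_j(A,\theta)+\alpha_j(A',\theta)\big)
\end{equation}
with small $\alpha_j$.

This implies the theorem. Indeed, for each $A$ the bound
$\alpha_j(A,\theta)\le2\E_\theta\alpha_j(A,\cdot)$ holds for at least half of all $\theta$. Hence there
are $1+\log_2|\Fcal|$ offsets such that each $A\in\Fcal$ satisfies it for one of them. For each of
these offsets and each class, add a member with minimal $\alpha_j$ to $\Mcal_j$. The resulting
$\Ncal_j$ has the required size, since $J\le2^j$, and
$\dist(A,\Ncal_j)\le4h\E_\theta\alpha_j(A,\cdot)$.

For $u=(u_2,\dots,u_d)$, let $b(u)$ be the length of $\{u_1:(u_1,u)\in A\}$. This function is
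continuous and non-increasing. Let $\mu$ be uniform on
$\Gamma:=\Gamma_2\times\dots\times\Gamma_d$. Primes refer to a second member $A'$ of the same class.
By Lemma~\ref{lem:lines}, it suffices to bound $\int|b-b'|\dm\mu$ as in~\eqref{eq:goal}, to do the
same in the other directions, and to intersect the $d$ partitions.

\emph{Step 1: coarse data.}
For each $t$, fix a nearest element of $\Mcal_t$ to $A$, with height function $b^{(t)}$. Then
$\|b-b^{(t)}\|_1\le K2^{-t}$. Partition $\Fcal$ according to all $b^{(t)}$ with $t\le j$, at cost
$K/h$. Next put $a(y):=\lfloor b(y)/h\rfloor$ for $y\in\Gamma$. Apply Lemma~\ref{lem:grid} on
$\{h,2h,\dots,1\}\times\Gamma$. At cost $K\Lambda/h$, each class then has a member whose function
$a^0$ satisfies
\begin{equation}\label{eq:a}
\int|a-a^0|\dm\mu\le q^{-2}\quad\text{for all members of the class.}
\end{equation}

We now separate the region where $b$ is almost constant. Let $\mathbf e_k$ be the $k$-th unit vector, and put
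\[
s_t:=q^42^{-t},\qquad
\nabla_{t,k}f(u):=\big(f(u-s_t\mathbf e_k)-f(u+s_t\mathbf e_k)\big)/s_t.
\]
A \emph{$(t,k)$-segment} is a segment parallel to $\mathbf e_k$ whose projection is a dyadic interval $I$
of length $s_t$ with $3I\subset[0,1]$. It is \emph{flat} if the average of $\nabla_{t,k}b^{(t)}$ over
it is at most $q^{-2}$. Let $E_{j,k}$ be the union of the flat $(t,k)$-segments with
$5\Lambda\le t\le j$. Put $E_j:=\bigcap_{k\ge2}E_{j,k}$, and $E_t:=\emptyset$ for $t<5\Lambda$. The sets
$E_t$ increase in $t$ and are unions of level $t$ cubes. For $t\le j$ they are common to all members
of a class.

The increment of $b$ along a $(t,k)$-segment is at most the integral of $\nabla_{t,k}b$ over it. Sum
over the maximal flat segments in each line, and integrate over the lines. This bounds the variation of $b$ in
direction $k$ on $E_{j,k}$ by
\[
q^{-2}+\sum_{t\le j}2\|b-b^{(t)}\|_1/s_t\le Kq^{-2}.
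\]
Let $[u]$ be the point of $\Gamma$ in the level $j$ cube of $u$. Changing one coordinate at a time
within each cube, we obtain
\begin{equation}\label{eq:round}
\E_\theta\int_{E_j}|b(u)-b([u])|\dm u\le Kh/q.
\end{equation}

Let $N_j$ be the set of $u$ such that, for some $k$, either $u_k\notin[2s_j,1-2s_j]$, or
\[
u\notin E_{j,k}\quad\text{and}\quad b(u-2s_j\mathbf e_k)-b(u+2s_j\mathbf e_k)<Lh.
\]
In the second case, the average of $|\nabla_{j,k}(b-b^{(j)})|$ over the $(j,k)$-segment through $u$
exceeds $q^{-2}-Lq^{-4}$. As $s_j\le1/q$, Markov's inequality gives $\lambda(N_j)\le K/q$. Thus
$\mu(N_j)$ is small.

\emph{Step 2: grid points in $E_j$.}
Here we recover $b$ from its distribution and from the order of its values.

The binary expansion of $j$ splits $(0,j]$ into at most $\Lambda+1$ dyadic intervals $T=(t_1,t_2]$.
Put $w_T:=\lambda(E_{t_2}\setminus E_{t_1})$. If $w_T>0$, let $\gamma_T$ be the completed graph, from
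$(0,0)$ to $(1,1)$, of the distribution function of $b$ under the uniform law on
$E_{t_2}\setminus E_{t_1}$. Take the endpoints of $\gamma_T$ and its first point on each line of the level $j$
grid, and round them down to multiples of $h/q$. Partition according to these monotone chains, at
cost $K\Lambda/h$ for each $T$. Before rounding, consecutive points lie in a common grid square. So the
area between $\gamma_T$ and the polygon through the rounded points is at most
$Kh(\omega_j(\gamma_T)+1/q)$.

The quantity $\sum_Tw_T\omega_j(\gamma_T)$ is small. This follows from~\eqref{eq:omega}, because the
$w_T$ of all dyadic $T\subset(0,J]$ sum to at most $\Lambda+1$. Put
$S_v:=\{y\in\Gamma\cap E_j:b(y)\le v\}$. Together with~\eqref{eq:round}, we obtain
\begin{equation}\label{eq:dist}
\int_0^1|\mu(S_v)-\mu(S'_v)|\dm v\le h(\alpha_j+\alpha_j')
\end{equation}
with small $\alpha_j$.

Next let $Y_i:=\{y\in\Gamma\cap E_j:a^0(y)=i\}$. For $y,\tilde y\in Y_i$, consider the linear form
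$\sum_k(g_k(y_k)-g_k(\tilde y_k))$ in the values of the $g_k$ on $\Gamma_k$, with weight
$\mu\{y\}\mu\{\tilde y\}/\mu(Y_i)$. The total weight is at most $1$. By Lemma~\ref{lem:H}, at cost
$K\Lambda/h$, the weights $\delta_i$ of the forms from $Y_i$ whose signs differ for $A$ and $A'$ satisfy
$\sum_i\delta_i\le q^{-2}$.

Let $i=\lfloor v/h\rfloor$. If $y\in S_v\setminus S_v'$ and $\tilde y\in S_v'\setminus S_v$, then their form
has opposite signs for $A$ and $A'$. Hence one of the sets $Y_i\cap(S_v\setminus S'_v)$ and
$Y_i\cap(S'_v\setminus S_v)$ has measure at most $\sqrt{\mu(Y_i)\delta_i}$, and
\[
\mu(S_v\sd S_v')\le|\mu(S_v)-\mu(S_v')|+2\sqrt{\mu(Y_i)\delta_i}
+2\mu\big((S_v\sd S_v')\setminus Y_i\big).
\]
Integrate over $v$. The left side gives $\int_{E_j}|b-b'|\dm\mu$. On the right, the second term gives at
most $2h/q$. The third gives at most $2h\int(|a-a^0|+|a'-a^0|)\dm\mu\le4hq^{-2}$. In view
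of~\eqref{eq:dist}, this is the required bound on $E_j$.

\emph{Step 3: windows.}
Outside $E_j$ we will locate the sections of $A$ by local averages. We first record these averages.

Put $\tilde g_1:=g_1$, and $\tilde g_k:=-g_k$ for $k\ge2$. A \emph{tuple} is a $22$-element subset of
$h_*\Z\cap[0,1]$ with diameter at most $2Lh_*$, where $h_*$ is a power of $2$ in $[h,q^5h]$. There are
at most $K/h$ tuples, and their diameters are at most $q^6h$. Apply Lemma~\ref{lem:win} to
$\Xcal:=\bigcup_i\tilde g_i(h\Z\cap[0,1])$. For each $i$, it assigns $K\Lambda$ windows to the image of
each tuple under $\tilde g_i$. We pad the lists to a fixed length with arbitrary intervals in the convex hull.
We label each window by $i$, the tuple, and its position in the list. The $K\Lambda/h$ labels do not
depend on $A$.

Let $p(t)$ be the probability density on $[-2,2]$ proportional to $(1-t^2/4)^{N}$. Choose
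$N\le K\Lambda$ such that $p$ has mass at most $q^{-8}$ outside $[-1/2,1/2]$. Note that $p\le q$. For a
window $[m-\tau,m+\tau]$ of coordinate $i$, whose tuple has minimum $v$, put
\[
\Pi(\delta):=\int_{-1}^1\big(\tilde g_i^{-1}(m+\tau t)-v\big)\,p(t-\delta)\dm t,\qquad|\delta|\le1/2.
\]
This is a polynomial of degree at most $2N$ with values in $[0,q^6h]$. By the volume bound for covering
numbers, we can fix it up to $h/q^2$ in supremum norm at cost $K\Lambda^2$. We do so for all labels, at total cost
$K\Lambda^3/h$.

Let $\zeta$ have the density $p$ conditioned on $[-1/2,1/2]$, and put
\[
\Phi(\delta):=\E\,\tilde g_i^{-1}\big(m+\tau(\delta+\zeta)\big).
\]
Then $|\Phi-v-\Pi|\le Kh/q^2$, and $\Phi$ has Lipschitz constant at most $Kq^7h$. So windows of $A$ and
$A'$ with the same label satisfy
\begin{equation}\label{eq:Phi}
|\Phi(\delta)-\Phi'(\delta')|\le Kh/q^2\quad
\text{if }\delta,\delta'\in[-1/2,1/2]\text{ and }|\delta-\delta'|\le q^{-9}.
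\end{equation}

It remains to record the relative positions of the windows. For $y\in\Gamma$ and $k\ge2$, put
$z:=\sum_{l\ne1,k}g_l(y_l)$. Take any window $(m,\tau)$ of coordinate $1$ and any window $(m^*,\tau^*)$
of coordinate $k$ whose tuples lie within $q^6h$ of $ha^0(y)$ and of $y_k$, respectively. Consider the forms
\[
\tau-\tau^*,\qquad m^*-z-m-lq^{-9}\tau\quad(l\in\Z,\ |l|\le q^9/2).
\]
Each $y$ has at most $q^{22}$ such forms, and we give each of them the weight $\mu\{y\}$. They are linear in
$K\Lambda/h$ variables, namely the window parameters and the values of the $g_l$ on $\Gamma_l$. By
Lemma~\ref{lem:H}, at cost $K\Lambda^2/h$, all forms of $y$ have the same signs for $A$ and $A'$, except
for a set of $y$ of measure at most $1/q$. This completes the partition.

\emph{Step 4: grid points outside $E_j$.}
Call $y\in\Gamma$ \emph{exceptional} in the following three cases:
\begin{itemize}
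\item $y$ lies in the set $N_j$ of $A$;
\item a form of $y$ from Step~3 has different signs for $A$ and $A'$;
\item $a$ or $a'$ differs from $a^0$ at $y$, or at a point $y\pm s\mathbf e_k\in\Gamma$ with $s$ a power of $2$ in
$[Lh,2s_j]$.
\end{itemize}
We always have $|b-b'|\le h(1+|a-a'|)$. By~\eqref{eq:a}, the exceptional points therefore contribute at
most $h(\mu(N_j)+K/q)$ to $\int|b-b'|\dm\mu$.

For $k\ge2$, let $\sigma$ be the function $b$ on the line through $y$ in direction $k$. With
$I=I(y_k,s)$, put
\[
\varphi(y):=\sum_k\sum_s1\{r_I\ge q^{-5}\}\Big(\min\{1,(1+r_I)\beta_I\}+1\{r_I>q\}\Big),
\]
where $s$ runs over the powers of $2$ in $[Lh,2s_j]$ with $I\subset[0,1]$. Then $\int\varphi\dm\mu$ is small.
Indeed, there are at most $J$ values of $s$ in all, and each occurs for at most $K\Lambda$ values of $j$. By
Lemma~\ref{lem:slope} and the Cauchy--Schwarz inequality, each of the $K\Lambda$ dyadic ranges of $r_I$ in
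$[q^{-5},q]$ contributes at most $K\sqrt J$ after summation over $s$. The range $r_I>q$ contributes at most
$KJ/q$. So the proof is complete once we show that
\begin{equation}\label{eq:last}
|b(y)-b'(y)|\le Kh\big(\varphi(y)+\varphi'(y)+1/q\big)
\end{equation}
for every non-exceptional $y\notin E_j$.

For such $y$ we have $|b(y)-b'(y)|\le h$. Choose $k$ with $y\notin E_{j,k}$. As $y\notin N_j$, there is a
smallest power $s$ of $2$ in $[Lh,2s_j]$ such that $I=I(y_k,s)$ has $\Delta_I\ge Lh$. The increments of
$\sigma$ and $\sigma'$ on $I$ differ by at most $2h$. In particular, $r_I,r_I'\ge q^{-5}$. We claim that
\begin{equation}\label{eq:e}
\min\{h,e_I\}\le Kh\varphi(y),\qquad\min\{h,e'_I\}\le Kh\varphi'(y).
\end{equation}
If $s=Lh$, this follows from $e_I=2Lhr_I\beta_I$. If $s>Lh$, then the increment on $I(y_k,s/2)$ is at most
$(L+2)h$ and at least $\Delta_I/2-2e_I$. Hence either $\beta_I>1/8$ or $\Delta_I\le4(L+2)h$, and the claim
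follows in both cases. The same argument applies to $\sigma'$.

If $\beta_I>1/L$ or $r_I>q$, then $\varphi(y)\ge1/L$, and~\eqref{eq:last} holds. So assume that
$\beta_I\le1/L$ and $r_I\le q$. Put $h_k:=|I|/L$, and let $h_1$ be the largest power of $2$ not exceeding
$\Delta_I/L$. Both lie in $[h,q^5h]$. Divide the first third of $I$ into $44$ equal pieces. Each piece is
longer than $h_k$, and its increment is at least $(1/132-2/L)\Delta_I>h_1$. In the interior of each odd
piece choose a point of $h_k\Z$. In the interior of each even piece choose a point where
$\sigma\in h_1\Z\cap(0,1)$. The former points make up a tuple for coordinate $k$, and the values of $\sigma$
at the latter make up a tuple for coordinate $1$.

Whenever $\sigma(t)\in(0,1)$, we have $g_1(\sigma(t))=\tilde g_k(t)-z$. Hence the image of the tuple for
coordinate $1$ alternates with the image of the other tuple shifted by $-z$. Lemma~\ref{lem:win} provides
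windows $(m,\tau)$ and $(m^*,\tau)$ with $\delta:=(m^*-z-m)/\tau\in[-1/2,1/2]$. The random point
\[
\Big(\tilde g_k^{-1}(m^*+\tau\zeta),\ g_1^{-1}\big(m+\tau(\delta+\zeta)\big)\Big)
\]
lies on the graph of $\sigma$ over the first third of $I$. Its mean $P=(\Phi^*(0),\Phi(\delta))$ is therefore
within vertical distance $e_I$ of the chord of $\sigma$ over $I$.

The forms of these two labels are among the forms of $y$. So the windows of $A'$ with the same labels also
have equal lengths, and their relative shift $\delta'\in[-1/2,1/2]$ satisfies $|\delta-\delta'|\le q^{-9}$. The
same construction for $A'$ gives a point $P'$ within vertical distance $e'_I$ of the chord of $\sigma'$.
By~\eqref{eq:Phi}, $|P-P'|\le Kh/q^2$. Both chords have absolute slope at most $q+1$. Hence they differ by at
most $e_I+e_I'+Kh/q$ at a point in the first third of $I$.

The same holds at a point in the last third of $I$, and thus at the midpoint $y_k$. Consequently,
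$|b(y)-b'(y)|\le2(e_I+e'_I)+Kh/q$. Together with $|b(y)-b'(y)|\le h$ and~\eqref{eq:e}, this
proves~\eqref{eq:last}.
\end{proof}

\section{Examples}\label{sec:ex}

Every bounded copula density satisfies~\eqref{eq:cond} with $\gamma=1$. The usual families with unbounded
densities satisfy it too, in all dimensions and regardless of the signs of the correlations.

\begin{proposition}
Condition~\eqref{eq:cond} holds for Gauss and $t$ copulas with non-singular correlation matrices, for
Clayton copulas with $\vartheta>0$, and for Gumbel copulas with $\vartheta\ge1$. For $d\ge3$,
Corollary~\ref{cor} applies to all of them.
\end{proposition}

\begin{proof}
These densities are positive and continuous on $(0,1)^d$, so only~\eqref{eq:cond} needs a proof. Fix an
index $k$.

For the Gauss copula, let $z_i$ be the standard normal quantile of $u_i$, and let $\phi$ be the standard normal
density. We have $\bar u_i\le K\phi(z_i)$ and $z^\top\Sigma^{-1}z\ge z_k^2$. Hence
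$c(u)\prod\bar u_i\le K\phi(z_k)\le K\bar u_k^{3/4}$.

For the $t$ copula with $\nu$ degrees of freedom, let $z_i$ be the corresponding quantile. The ratio of
$\bar u_i$ to the marginal density at $z_i$ is at most $K(1+|z_i|)$, and the joint density is at most
$K(1+|z|)^{-\nu-d}$. Hence $c(u)\prod\bar u_i\le K(1+|z|)^{-\nu}\le K\bar u_k$.

For the Clayton copula, put $S:=\sum u_i^{-\vartheta}-d+1\ge\max u_i^{-\vartheta}$. Then
\[
c(u)\prod u_i=KS^{-d-1/\vartheta}\prod u_i^{-\vartheta}\le Ku_k.
\]
Now multiply by $\prod(\bar u_i/u_i)\le\bar u_k/u_k$.

For the Gumbel copula, put $x_i:=-\log u_i$ and $r:=(\sum x_i^\vartheta)^{1/\vartheta}\ge x_k$.
Differentiating the generator gives
\[
c(u)\prod u_ix_i\le K(r+r^d)e^{-r}\prod(x_i/r)^\vartheta\le Kx_ke^{-0.9x_k}\le K\bar u_k^{3/4}.
\]
It remains to note that $\bar u_i\le2u_ix_i$.
\end{proof}

\section{Conclusions}\label{sec:concl}

A single Iman--Conover sample approximates the sum distribution for all margins simultaneously, with
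error $n^{-1/2}(\log n)^{3/4+o(1)}$. The price of choosing margins or contracts after the simulation is
therefore logarithmic, and its exponent does not depend on the dimension. With three or more risks, this
price cannot be avoided by any choice of $n$ scenarios and non-negative weights.

The two bounds still differ by a factor $(\log\log n)^{13/4}$. We do not know whether the exact order is
$n^{-1/2}(\log n)^{3/4}$. The dependence of the constants on $d$ has not been tracked, and the lower bound
does not cover signed weights.

\end{document}
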